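# Trend estimation under cumulant conditions: the price of adaptation below order eight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the wavelet trend estimator of Neumann and Leucht (2025) can be improved when the errors are only known to have absolutely summable joint cumulants up to order $r$. Risks are maximized over all such errors, stationary or not. For $r\le 7$ we determine, up to constants, the trade-off between the risk at one trend and the maximal risk over a total variation ball, provided the variation of that trend is at most half the radius. With a parametric rate at a constant trend, the best order on the ball is $1$ for $r=2,3$, $n^{-1/2}$ for $r=4,5$, and $n^{-3/5}$ for $r=6,7$. For $r\ge8$ the rates $n^{-1}$ and $n^{-2/3}$ are compatible up to a logarithmic factor. For $r=4$ we also show that every estimator is matched, up to a constant factor and a term $O(1/n)$, simultaneously on all solid and scalewise symmetric sets of Haar coefficients, by thresholding at non-random levels followed by a projection.

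## 1. Introduction

We study the estimation of a trend of bounded variation from a time series whose errors are controlled only through finitely many cumulants. Neumann and Leucht (2025) treated this problem with cumulants up to order four. They thresholded the Haar coefficients at levels $Kn^{-2/3}2^{j/2}$ and obtained a mean squared error of order $n^{-2/3}\log n$. These thresholds are tuned to one class of trends and are far larger than the Gaussian ones. One may therefore hope for a data-driven method which keeps this guarantee and converges faster when the trend is simple.

In Gaussian noise such adaptation is classical. One thresholding estimator is minimax up to logarithmic factors over many classes, and nearly parametric at a constant function; see Donoho and Johnstone (1994) and Donoho et al. (1995). Gaussian rates carry over to non-Gaussian noise with enough moments; see Delyon and Juditsky (1996), Neumann (1996) and Averkamp and Houdré (2005). For i.i.d. noise with polynomial tails, Averkamp and Houdré (2003) studied the larger thresholds required by oracle inequalities. Comminges et al. (2021) showed that the optimal rates for sparse vectors in such noise are attained without knowing the sparsity. Ghoshal, Goswami and Chatterjee (2026) obtained a parametric pointwise rate for total variation denoising on flat pieces, under i.i.d. errors with $2+\delta$ moments. Lower bounds under a risk constraint at one point are known from functional estimation; see Brown and Low (1996). We are not aware of such bounds for a global loss under cumulant conditions.

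We show that adaptation has a polynomial price under the assumptions of Neumann and Leucht, and that cumulants of order eight are needed to remove it. The idea of letting the noise imitate the signal appears in their Section 3, for a model without cumulant constraints. To respect those constraints we use the duality between moment problems and polynomial majorants (Isii, 1962; Karlin and Studden, 1966).

Section 2 contains the assumptions and a summary of the results. In Section 3 we derive lower and upper bounds in an abstract sequence model. Section 4 applies them to trend estimation. The proofs are given in Section 5, and auxiliary results in Section 6.

## 2. Assumptions and a preview of our main results

We observe
$$Y_t=m_0(x_t)+\varepsilon_t,\qquad t=1,\dots,n,$$
where $n\ge2$ and $x_1<\dots<x_n$. Only the order of the design points matters, so we take $x_t=t/n$. Let $\mathrm{TV}(m)=\sum_{t=2}^n|m(x_t)-m(x_{t-1})|$. Fix $C_0,C_1>0$, $C_2\ge0$ and an integer $r\ge2$. We use the following conditions.

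**(A1)** $m_0\in\mathcal V:=\{m:\mathrm{TV}(m)\le C_0\}$.

**(A2)$_r$** The errors have finite moments of order $r$, and

- (i) $E\varepsilon_t=0$,
- (ii) $\sup_s\sum_t|\operatorname{cov}(\varepsilon_s,\varepsilon_t)|\le C_1$,
- (iii) $\sup_s\sum_{t_2,\dots,t_d}|\operatorname{cum}(\varepsilon_s,\varepsilon_{t_2},\dots,\varepsilon_{t_d})|\le C_2$ for $3\le d\le r$.

Condition (A2) of Neumann and Leucht is (A2)$_4$ without the case $d=3$. All our results for $r=4$ also hold under their condition; see Lemma 4.1.

For an estimator $\hat m$ and a set $\mathcal F$ of trends let
$$R_r(\hat m,\mathcal F)=\sup E\Big[\frac1n\sum_{t=1}^n\big(\hat m(x_t)-m_0(x_t)\big)^2\Big],$$
where the supremum runs over $m_0\in\mathcal F$ and all error laws satisfying (A2)$_r$. Estimators may depend on $C_0,C_1,C_2$.

Suppose that we demand a risk of order $n^{-a}$ at the zero trend, where $2/3\le a\le1$. Up to logarithmic factors, the best attainable order on $\mathcal V$ is then as follows.

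| $r$ | $2,3$ | $4,5$ | $6,7$ | $\ge8$ |
|---|---|---|---|---|
| risk on $\mathcal V$ | $n^{-(1-a)}$ | $n^{-(2-a)/2}$ | $n^{-(4-a)/5}$ | $n^{-2/3}$ |

Theorem 4.2 gives the first three columns up to constants. Theorem 4.3 gives the upper bound in the last column, where the lower bound is the Gaussian one of Donoho and Johnstone (1998). For $r=4,5$, Theorem 4.1 describes what is attainable on all symmetric coefficient classes at once.

The lower bounds concern the worst case over (A2)$_r$. The unfavourable error laws may depend on $n$ and on the estimator. We make no claim about a particular process such as a Gaussian autoregression.

## 3. Reconstruction of signals from noise with finitely many controlled moments

Consider the model $y=\theta+z$ in $\mathbb R^n$. The coordinates are divided into blocks $y_j\in\mathbb R^{N_j}$, $j\in\mathcal J$, and a remainder of at most 31 coordinates. All $N_j$ are at least 16 and, with at most one exception, they are distinct powers of two. We write $\|\cdot\|$ for the Euclidean norm and $G$ for a standard normal vector.

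The law of $z$ belongs to a class $\mathcal Q$ with two properties.

**(Q1)** The class $\mathcal Q$ contains

- (a) every finitely supported law whose joint moments up to order $r$ equal those of $G$;
- (b) every centered Gaussian law with independent coordinates, variance $1-e_j$ in block $j$ and variance 1 in the remainder, where $e_j\ge0$ and $\sum_je_j\le1/2$.

**(Q2)** There is a constant $\kappa$ such that the following bounds hold for all laws in $\mathcal Q$.

- Every coordinate has second moment at most 2.
- $Ez_{j,k}^d\le\kappa$ for even $d\le r\wedge8$.
- $\operatorname{var}(\|z_j\|^2)\le\kappa N_j$ if $r\ge4$.
- $\operatorname{var}(\|z_j\|_4^4)\le\kappa N_j$ if $r\ge8$.

Put $L(\hat\theta,\Theta)=\sup_{\theta\in\Theta}\sup_{\mathcal Q}E\|\hat\theta-\theta\|^2$. Let $\mathcal B(\theta)$ consist of all vectors obtained from $\theta$ by permuting coordinates within blocks and multiplying coordinates by numbers in $[-1,1]$. For $\mathcal S\subseteq\mathcal J$, let $\Gamma_{\mathcal S}$ be the group generated by sign changes and permutations within the blocks of $\mathcal S$.

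The first result reduces lower bounds to inequalities for nonnegative polynomials.

**Proposition 3.1.** *Suppose that (Q1) holds, $L(\hat\theta,\{0\})\le\rho<\infty$, and $\mathcal S\subseteq\mathcal J$. Then there is a $\Gamma_{\mathcal S}$-invariant polynomial $p\ge0$ in $(y_j)_{j\in\mathcal S}$, of degree at most $r$ and with $Ep(G)\le\rho$, such that*
$$\max_{g\in\Gamma_{\mathcal S}}E\|\hat\theta(g\theta+z)-g\theta\|^2\ \ge\ \|\theta\|^2/2-Ep(\theta+z)\tag{3.1}$$
*for all $\theta$ supported on $\mathcal S$ and all $z$ as in (Q1)(b) with $e_j=0$ for $j\notin\mathcal S$.*

An invariant polynomial of degree less than eight is affine in the power sums $\|y_j\|_4^4$ and $\|y_j\|_6^6$. It cannot exploit their concentration, and this is why order eight is critical.

For thresholds $\tau=(\tau_j)_{j\in\mathcal J}$ define
$$D_\tau(\theta)=\sum_{j\in\mathcal J}\min\Big\{N_j\vee\tau_j^2,\ \sum_k\theta_{j,k}^2\wedge\tau_j^2\Big\}.$$

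**Theorem 3.1.** *Suppose that (Q1) holds and $L(\hat\theta,\{0\})\le\rho$, where $0<\rho<\infty$.*

*(i) Let $r\in\{2,3\}$. If $\theta$ is supported on one block with $N_j\ge4\rho$, then*
$$L(\hat\theta,\mathcal B(\theta))\ge\|\theta\|^2/4-\rho .$$

*(ii) Let $r\in\{4,5\}$. There are $\tau_j\in(0,\infty)$ with $\sum_jN_j/\tau_j^2\le26\rho$ such that*
$$L(\hat\theta,\mathcal B(\theta))\ge D_\tau(\theta)/1000-64\rho\qquad\text{for all }\theta\in\mathbb R^n .$$

*(iii) Let $r\in\{6,7\}$. There are absolute constants $K_0,N_*$ with the following property. If $\theta$ is supported on one block with $N_j\ge N_*$, $\|\theta\|^2\le N_j/2$ and $\|\theta\|_\infty^4\le N_j/(4K_0\rho)$, then*
$$L(\hat\theta,\mathcal B(\theta))\ge\|\theta\|^2/4-K_0\rho .$$

For the upper bounds we combine soft thresholding with a blockwise step in the spirit of Cai (1999). Choose $\tau_j\in(0,\infty]$ and $M_j\in[N_j,\infty]$. Let $s_j$ have coordinates $\operatorname{sgn}(y_{j,k})(|y_{j,k}|-\tau_j)^+$, and put
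$$\hat\theta_j=\text{the Euclidean projection of } s_j \text{ onto }\{v:\|v-y_j\|^2\le4M_j\}.\tag{3.2}$$
Here and below, the coordinates in the remainder are estimated by the observations themselves. This contributes at most 62 to the risk.

**Proposition 3.2.** *Suppose that (Q2) holds, $d\in\{4,6\}$ and $d\le r$. Then the estimator (3.2) satisfies*
$$E\|\hat\theta_j-\theta_j\|^2\le16\min\Big\{M_j,\ \sum_k\theta_{j,k}^2\wedge\tau_j^2\Big\}+4\kappa\Big(\frac{N_j}{\tau_j^{d-2}}+\frac{N_j}{M_j}\Big).$$

## 4. Main results

### 4.1. The Haar-type basis

We use the basis constructed by Neumann and Leucht. Let $2^J<n\le2^{J+1}$ and $I_{j,k}=((k-1)2^{-j},k2^{-j}]$. The number $n_{j,k}$ of design points in $I_{j,k}$ is $\lfloor n2^{-j}\rfloor$ or $\lceil n2^{-j}\rceil$. If the two halves $I',I''$ of $I_{j,k}$ contain $n',n''\ge1$ design points, put
$$\psi_{j,k}=\Big(\frac{n\,n'n''}{n'+n''}\Big)^{1/2}\Big(\frac{\mathbf 1_{I'}}{n'}-\frac{\mathbf 1_{I''}}{n''}\Big).$$
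Together with the constant 1, these functions form an orthonormal basis for $\langle f,g\rangle=n^{-1}\sum_tf(x_t)g(x_t)$. Scale $j<J$ has $N_j=2^j$ wavelets, and scale $J$ has $N_J=n-2^J$.

Set $\sigma^2=C_1/2$. Let $y,\theta,z$ be the coefficient vectors of $Y,m_0,\varepsilon$, multiplied by $\sqrt n/\sigma$. The scales with $N_j\ge16$ are our blocks, and the other coefficients form the remainder. Then $R_r=\sigma^2L/n$.

**Lemma 4.1.** *The class of laws of $z$ induced by (A2)$_r$ satisfies (Q1) and (Q2), with $\kappa$ depending only on $C_1,C_2$. For $r=4$ this remains true if the condition on third-order cumulants is dropped.*

Part (ii) of the next lemma is a version of Lemma 4.1 of Neumann and Leucht, with explicit dependence on the threshold constant.

**Lemma 4.2.** *Let $\theta$ be the normalized coefficient vector of $m$.*

*(i) $\|\theta_j\|_1\le\sigma^{-1}(n2^{-j})^{1/2}\,\mathrm{TV}(m)$ for every scale $j$.*

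*(ii) $\sum_{j,k}\theta_{j,k}^2\wedge(2^j/w)\le4\sigma^{-1}(n/w)^{1/2}\,\mathrm{TV}(m)$ for every $w>0$.*

*(iii) If $\theta$ is supported on scale $j$, then $\mathrm{TV}(m)\le8\sigma(2^j/n)^{1/2}\|\theta_j\|_1$.*

### 4.2. All attainable risks under fourth-order conditions

A nonempty set of trends is a *Haar body* if it is closed under permutations of the coefficients within a scale, and under multiplication of any coefficient by a number in $[-1,1]$. Examples are $\{0\}$, Besov bodies in the Haar basis, and the set of trends with at most $s$ nonzero coefficients. Let $\hat m_\tau$ be the estimator (3.2) with $M_j=N_j\vee\tau_j^2$.

**Theorem 4.1.** *Let $r\in\{4,5\}$. There is a constant $C$, depending only on $C_1,C_2$, such that the following holds for every $n\ge2$ and every estimator $\hat m$.*

*(i) There are non-random thresholds $\tau$ such that, for all Haar bodies $\mathcal F$,*
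$$R_r(\hat m_\tau,\mathcal F)\le C\big(R_r(\hat m,\mathcal F)+1/n\big).$$

*(ii) If $C$ is replaced by $C\log n$, the thresholds can be taken as $\tau_j=KN_j^{1/2}$, for a single number $K>0$ depending on $\hat m$ and $n$.*

The thresholds in (ii) grow like $2^{j/2}$, as do those of Neumann and Leucht. They derived this shape from the total variation bound. Up to a logarithm, it is the appropriate shape for all Haar bodies at once.

**Remark 1.** The projection cannot be omitted. Let $\mathcal F_j$ be the span of the wavelets at a scale $j\in\mathcal J$. Take $\tau_j^2=M_j=N_j$ at this scale and $\tau_l=M_l=\infty$ at the others. By Proposition 3.2, $L=O(1)$ at zero and $L=O(N_j)$ on $\mathcal F_j$.

Now consider a rule which deletes the coefficients below a fixed threshold $\tau$ and moves the others by at most $\tau$. With zero noise and all $\theta_{j,k}=\tau/2$, its risk is at least $N_j\tau^2/4$. With $z=G$ and $\theta=0$, its risk is at least $N_jE[\{(|G_1|-\tau)^+\}^2]$. As $N_j\to\infty$, no choice of $\tau$ matches both bounds.

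### 4.3. The price of adaptation for trends of bounded variation

Define $\varphi_r(\rho)$ and $\rho_r^*$ as follows.

| $r$ | $2,3$ | $4,5$ | $6,7$ |
|---|---|---|---|
| $\varphi_r(\rho)$ | $n/\rho$ | $(n\rho^{-1}\log\rho)^{1/2}$ | $(n^2/\rho)^{1/5}$ |
| $\rho_r^*$ | $n^{1/2}$ | $(n\log n)^{1/3}$ | $n^{1/3}$ |

**Theorem 4.2.** *Let $2\le r\le7$. There are positive constants $c,C,\rho_0,n_0$, depending only on $C_0,C_1,C_2$, with the following property. If $n\ge n_0$, $\rho_0\le\rho\le\rho_r^*$ and $\mathrm{TV}(f)\le C_0/2$, then*
$$c\,\frac{\varphi_r(\rho)}n\ \le\ \inf\Big\{R_r(\hat m,\mathcal V):\ R_r(\hat m,\{f\})\le\frac{\sigma^2\rho}n\Big\}\ \le\ C\,\frac{\varphi_r(\rho)}n .$$

For $r=4$, take $\rho$ to be a small multiple of $n^{1/3}/\log n$. It follows that an estimator with risk $O(n^{-2/3}\log n)$ on $\mathcal V$ has, for large $n$, risk at least $c'n^{-2/3}/\log n$ at *every* trend with $\mathrm{TV}(f)\le C_0/2$. Thus the guarantee of Neumann and Leucht rules out a polynomial improvement even at a constant trend.

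**Remark 2.** For $r=4,5$ the polynomial part of the price persists with white noise of known variance. Suppose that $\mathrm{TV}(f)\le C_0/2$ and $1\le\rho\le c\,n^{1/3}$, with $c$ small and $n$ large. Assume that $\hat m$ has risk at most $\sigma^2\rho/n$ at $f$ for all errors whose moments up to order $r$ are those of i.i.d. $N(0,\sigma^2)$ variables. Then its risk under i.i.d. $N(0,\sigma^2)$ errors is at least $c(n\rho)^{-1/2}$ at some trend $f+\beta\psi_{j,k}\in\mathcal V$. This is proved in Section 5.

For $r\ge8$ we use a rule similar to the Dantzig selector of Candès and Tao (2007):
$$\check\theta_j=\arg\min\big\{\|v\|_1:\ \|v-y_j\|_4^4\le2\kappa N_j\big\}.$$
The minimizer is unique, since the constraint set is strictly convex. The resulting estimator $\check m$ does not use $C_0$.

**Theorem 4.3.** *Let $r\ge8$. There is a constant $C$, depending only on $C_1,C_2$, such that for all $n\ge2$ and all $m_0$,*
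$$R_r(\check m,\{m_0\})\le C\log n\,\big(\mathrm{TV}(m_0)^{2/3}n^{-2/3}+n^{-1}\big).$$

We do not claim that this logarithmic factor is optimal. Theorems 4.2 and 4.3 show that the rate $n^{-2/3}$ on $\mathcal V$, up to logarithms, can be combined with a polynomially faster rate at a constant trend if and only if $r\ge8$.

## 5. Proofs of the main results

**Proof of Proposition 3.1.** Put $h(y)=\|\hat\theta(y)\|^2$. By (Q1)(a) and Lemma 6.1, there is a polynomial $p_0\ge h$ of degree at most $r$ with $Ep_0(G)\le\rho$. Define $p$ by averaging $p_0$ over $\Gamma_{\mathcal S}$ and integrating the coordinates outside $\mathcal S$ against the standard normal law. Then $p$ is invariant and nonnegative, and $Ep(G)\le\rho$.

Since $gz$ and $z$ have the same law, the average of $Eh(g\theta+z)$ over $g$ is at most $Ep(\theta+z)$. Now (3.1) follows from $\|\hat\theta-g\theta\|^2\ge\|\theta\|^2/2-\|\hat\theta\|^2$. ∎

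**Proof of Theorem 3.1.** (i) Apply Proposition 3.1 with $\mathcal S=\{j\}$. Invariance and nonnegativity give $p(y)=\alpha+\gamma\|y_j\|^2$ with $\alpha,\gamma\ge0$ and $\alpha+\gamma N_j\le\rho$. Hence
$$Ep(\theta+G)\le\rho+\rho\|\theta\|^2/N_j\le\rho+\|\theta\|^2/4,$$
and (3.1) gives the claim.

(ii) Apply Proposition 3.1 with $\mathcal S=\mathcal J$, and take $B$ and $v_j$ from Lemma 6.2. We proceed in three steps.

*Choice of the thresholds.* Put $\omega_{jl}=\min\{N_j/N_l,N_l/N_j\}^{1/2}$ and
$$w_j=\sum_l\omega_{jl}\,(B_{ll}+v_l+\rho/N_l),\qquad\tau_j^2=N_j/w_j,\qquad M_j=N_j\vee\tau_j^2 .$$
The assumption on the block sizes gives $\sum_l1/N_l\le1/4$ and $\sum_j\omega_{jl}\le2(1-2^{-1/2})^{-1}+1<8$. Therefore
$$\sum_jN_j/\tau_j^2=\sum_jw_j\le8(\rho+2\rho+\rho/4)=26\rho .$$
Moreover, $\omega_{li}\ge\omega_{lj}\omega_{ji}$ implies $w_l\ge\omega_{jl}w_j$. It follows that $M_l\le M_j(N_l/N_j)^{1/2}$ whenever $N_l\le N_j$. Applying this with the largest block $j$ such that $M_j\le x$, we get
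$$\sum_{l:\,M_l\le x}M_l\le5x\qquad\text{for all }x>0.\tag{5.1}$$

*The expectation of $p$.* Let $\vartheta$ be supported on the blocks, let $z$ be as in (Q1)(b), and put $y=\vartheta+z$. The variables $u_j=(\|y_j\|^2-N_j)/\sqrt{N_j}$ are independent, with
$$Eu_j=\frac{\|\vartheta_j\|^2-e_jN_j}{\sqrt{N_j}},\qquad\operatorname{var}(u_j)\le2+\frac{4\|\vartheta_j\|^2}{N_j}\le4+\frac{2\|\vartheta_j\|_4^4}{N_j}.$$
Also $E\|y_j\|_4^4\le8\|\vartheta_j\|_4^4+24N_j$. We insert these bounds into Lemma 6.2 and use $|B_{jl}|\le(B_{jj}B_{ll})^{1/2}$ and $B_{jj}+v_j\le w_j$. This gives
$$Ep(\vartheta+z)\le64\rho+2\Big(\sum_j\frac{\big|\|\vartheta_j\|^2-e_jN_j\big|}{\tau_j}\Big)^2+8\sum_j\frac{\|\vartheta_j\|_4^4}{\tau_j^2}.\tag{5.2}$$

*Choice of the signal and the noise.* Let $D=D_\tau(\theta)>0$. We modify $\theta$ as follows.

1. Set the remainder to zero, and clip the coordinates of block $j$ at $\pm\tau_j$.
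2. Shrink each block until its squared norm is at most $M_j$, and no further. The total squared norm is now $D$.
3. Delete the blocks with $M_j\le D/10$. By (5.1) this removes at most $D/2$.
4. Divide by 11.

The resulting vector $\vartheta\in\mathcal B(\theta)$ satisfies
$$\|\vartheta\|^2\ge\frac D{242},\qquad\|\vartheta_j\|_\infty\le\frac{\tau_j}{11},\qquad\sum_j\frac{\|\vartheta_j\|^2}{M_j}\le\frac{10}{121}.$$
Choose $e_j=\|\vartheta_j\|^2/N_j$ if $\tau_j^2\le N_j$, and $e_j=0$ otherwise. Then $\sum_je_j\le10/121$, so (Q1)(b) applies.

Only blocks with $M_j=\tau_j^2$ contribute to the second term in (5.2). By the Cauchy–Schwarz inequality, this term is at most $(20/121)\|\vartheta\|^2$. The third term is at most $(8/121)\|\vartheta\|^2$. Thus $Ep(\vartheta+z)\le64\rho+\|\vartheta\|^2/4$, and (3.1) gives
$$L(\hat\theta,\mathcal B(\theta))\ge\|\vartheta\|^2/4-64\rho\ge D/1000-64\rho .$$

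(iii) Apply Proposition 3.1 with $\mathcal S=\{j\}$. Write $N=N_j$, choose $e_j=\|\theta\|^2/N\le1/2$, and put $y=\theta+z$. Then
$$u=\frac{\|y_j\|^2-N}{\sqrt N}=\frac{2\theta_j^Tz_j+\|z_j\|^2-E\|z_j\|^2}{\sqrt N}$$
has a fourth moment bounded by an absolute constant. Further, $\|y_j\|_d^d\le2^{d-1}(\|\theta\|_d^d+\|z_j\|_d^d)$ for $d=4,6$, and $E(\|z_j\|_4^4/N)^2\le105$.

Lemma 6.3, the Cauchy–Schwarz inequality and $x^4\le1+x^6$ now give, for an absolute constant $K_0$,
$$Ep(\theta+z)\le K_0\rho\,(1+\|\theta\|_6^6/N)\le K_0\rho+\|\theta\|^2/4 .$$
The claim follows from (3.1). ∎

**Proof of Proposition 3.2.** We omit the index $j$. If $|z_k|\le\tau$, then $|s_k-\theta_k|\le|\theta_k|\wedge2\tau$. Otherwise $|s_k-\theta_k|^2\le4z_k^2\le4z_k^d/\tau^{d-2}$. Hence
$$E\|s-\theta\|^2\le4\sum_k\theta_k^2\wedge\tau^2+4\kappa N/\tau^{d-2}.$$
This settles the case $M=\infty$.

Let $M<\infty$. On the event $\|z\|^2\le4M$, the ball in (3.2) contains $\theta$, so
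$$\|\hat\theta-\theta\|^2\le\min\{\|s-\theta\|^2,\,16M\}.$$
On the complement, $X=\|z\|^2-E\|z\|^2$ satisfies $X\ge\|z\|^2/2>2M$, because $E\|z\|^2\le2M$. There
$$\|\hat\theta-\theta\|^2\le(2\sqrt M+\|z\|)^2\le4\|z\|^2\le4X^2/M .$$
Finally, $EX^2\le\kappa N$. ∎

**Proof of Theorem 4.1.** Every Haar body contains zero, so we may assume that $\rho:=1+L(\hat\theta,\{0\})$ is finite. Take $\tau$ from Theorem 3.1(ii). Let $\Theta$ be the coefficient set of a Haar body, and put $L=L(\hat\theta,\Theta)$.

Then $\rho\le1+L$. Since $\mathcal B(\theta)\subseteq\Theta$ for $\theta\in\Theta$, we also have $\sup_\Theta D_\tau\le1000(L+64\rho)$. By Proposition 3.2, the normalized risk of $\hat m_\tau$ on $\Theta$ is at most
$$16\sup_\Theta D_\tau+8\kappa\sum_jN_j/\tau_j^2+62\le C(L+1).$$
This proves (i).

For (ii) put $\tilde\tau_j^2=N_j/(26\rho)\le\tau_j^2$. Then $D_{\tilde\tau}\le D_\tau$ and $\sum_jN_j/\tilde\tau_j^2\le26\rho(J+1)$, and the same argument applies. ∎

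**Proof of Theorem 4.2.** Subtract $f$ from the data and from the estimator. It then suffices to treat $f=0$, with radius $C_0/2$ for the lower bound and $3C_0/2$ for the upper bound. We work with normalized risks and write $\varphi=\varphi_r(\rho)$. On $[3,\rho_r^*]$ the function $\varphi_r$ is decreasing and satisfies $\varphi_r(\rho)\ge c\max\{\rho,n^{1/3}\}$.

*Lower bound.* By Lemma 4.2(iii), there is a constant $a_0>0$ such that a vector supported on scale $j$, with $\|\theta\|_1\le a_0(n2^{-j})^{1/2}$, has variation at most $C_0/2$. The same then holds throughout $\mathcal B(\theta)$.

For $0<\lambda\le a\le N_j\lambda$, let $\theta(j,a,\lambda)$ have $\lfloor a/\lambda\rfloor$ entries equal to $\lambda$ at scale $j$, and zeros elsewhere. Its $\ell_1$-norm is at most $a$, and its squared norm lies in $[a\lambda/2,a\lambda]$. For large $\rho_0$ and $n_0$, all scales chosen below are blocks with $N_j=2^j$.

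Let $L$ be the maximal risk over the ball. We first show that a risk of at most $\rho\in[\rho_0,\rho_r^*]$ at zero implies
$$L\ge c\,\varphi_r(\rho)-C\rho.\tag{5.3}$$

*Case $r=2,3$.* Choose $4\rho\le N_j<8\rho$ and a single coefficient of size $a_0(n/N_j)^{1/2}$. Theorem 3.1(i) gives (5.3).

*Case $r=4,5$.* The number $\ell$ of scales with $n^{1/2}\rho^{-1/4}\le N_j\le n^{1/2}\rho^{1/4}$ is of order $\log\rho$. Since $\sum_jN_j/\tau_j^2\le26\rho$ in Theorem 3.1(ii), one of these scales satisfies
$$\tau_j\ge\lambda:=\big(\ell N_j/(26\rho)\big)^{1/2}.$$
Put $a=a_0(n/N_j)^{1/2}$. For large $\rho_0$ and $n_0$,
$$1\le c\rho^{1/4}\ell^{-1/2}\le a/\lambda\le C\rho^{3/4}\le N_j,\qquad c\varphi\le a\lambda\le C\varphi\le N_j .$$
Hence $D_\tau(\theta(j,a,\lambda))\ge a\lambda/2$, and (5.3) follows.

*Case $r=6,7$.* Choose $\varphi\le N_j<2\varphi$, $\lambda=\eta(\varphi/\rho)^{1/4}$ and $a=\eta(n/\varphi)^{1/2}$, with a small constant $\eta>0$. Since $\max\{\rho,n^{1/3}\}\le\varphi\le n^{2/5}$, we have $\lambda\le a\le N_j\lambda$. From $\varphi^5\rho=n^2$ we get $a\lambda=\eta^2\varphi$. For small $\eta$, the vector $\theta(j,a,\lambda)$ satisfies the $\ell_1$-bound above and the conditions of Theorem 3.1(iii). This gives (5.3).

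Now apply (5.3) with $\rho_1=\max\{\rho_0,L(\hat\theta,\{0\})\}$. We have $\rho_1\le\rho$ and $\rho_1\le\rho_0+L$, so
$$(1+C)L\ge c\varphi-C\rho_0 .$$
Since $\varphi\ge cn^{1/3}$, this proves the lower bound for large $n$.

*Upper bound.* For $3\le\rho\le\rho_r^*$ we construct an estimator with risk at most $C'\rho$ at zero and at most $C(\varphi+\rho)$ on the ball. Replacing $\rho$ by $\rho/C'$ then completes the proof.

We use two facts, valid for any $X>0$.

- (F1) Estimating all blocks with $2^j>X$ by zero costs nothing at zero. By Lemma 4.2(i), it costs at most $Cn/X$ on the ball.
- (F2) Let $r\ge4$. For the blocks with $2^j<X$, use (3.2) with $\tau_j=\infty$ and $M_j=(2^jX)^{1/2}$. By Proposition 3.2, this costs at most $C$ at zero and $C(X+1)$ on the ball.

*Case $r=2,3$.* Keep the empirical coefficients with $2^j\le\rho$, and use (F1) with $X=\rho$.

*Case $r=4,5$.* Use (F2) for $2^j<\sqrt n/\rho$ and (F1) for $2^j>\sqrt n\rho$. At the $O(\log\rho)$ scales in between, take $M_j=\infty$ and $\tau_j^2=2^j/w$, where $w=\rho/\log\rho$. These scales satisfy $\sum N_j/\tau_j^2\le C\rho$. By Lemma 4.2(ii),
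$$\sum_{j,k}\theta_{j,k}^2\wedge\tau_j^2\le C(n/w)^{1/2}=C\varphi .$$
Proposition 3.2 with $d=4$ gives both bounds.

*Case $r=6,7$.* Use (F2) for $2^j<\varphi$. For $2^j\ge\varphi$, take $M_j=\infty$ and $\tau_j^4=2^j(2^j/\varphi)^{1/2}/\rho$. These scales satisfy $\sum N_j/\tau_j^4\le C\rho$. By Lemma 4.2(i),
$$\sum_{2^j\ge\varphi}\tau_j\|\theta_j\|_1\le Cn^{1/2}(\rho\varphi)^{-1/4}\sum_{2^j\ge\varphi}(\varphi/2^j)^{1/8}\le C\varphi .$$
Since $x^2\wedge\tau^2\le\tau|x|$, Proposition 3.2 with $d=6$ gives both bounds. ∎

**Proof of Remark 2.** The construction of $p$ and $\tau$ uses the risk at zero only under the laws in (Q1)(a). Choose $(n\rho)^{1/2}\le N_j<2(n\rho)^{1/2}$. Let $\vartheta$ have one nonzero coefficient $\lambda$ at this scale, with $\lambda^2=\eta(n/\rho)^{1/2}$.

For small $\eta$, the corresponding trend has variation at most $C_0/2$, and
$$\lambda^2\le N_j/(1040\rho)\le\tau_j^2/40 .$$
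With all $e_l=0$, (5.2) gives $Ep(\vartheta+G)\le64\rho+\lambda^2/4$. By (3.1), the normalized risk at some $g\vartheta$ is at least $\lambda^2/4-64\rho$. This is at least $\lambda^2/8$ if $\rho\le cn^{1/3}$ and $c$ is small. ∎

**Proof of Theorem 4.3.** Fix a block, and put $\Delta=\check\theta_j-\theta_j$ and $S=\|z_j\|_4^4$.

If $S\le2\kappa N_j$, then $\theta_j$ is feasible. Hence $\|\Delta\|_1\le2\|\theta_j\|_1$ and $\|\Delta\|_4^4\le32\kappa N_j$. Hölder's inequality, Lemma 4.2(i) and $N_j\le2^j$ give
$$\|\Delta\|^2\le\|\Delta\|_1^{2/3}\|\Delta\|_4^{4/3}\le Cn^{1/3}\,\mathrm{TV}(m_0)^{2/3}.$$

If $S>2\kappa N_j$, then $S\le2(S-ES)$ and $\|\Delta\|_4\le2S^{1/4}$. Therefore
$$\|\Delta\|^2\le N_j^{1/2}\|\Delta\|_4^2\le4(N_jS)^{1/2}\le\frac{16N_j^{1/2}(S-ES)^2}{(2\kappa N_j)^{3/2}}.$$
By (Q2), the expectation of the right-hand side is bounded. It remains to sum over the $O(\log n)$ blocks and to multiply by $\sigma^2/n$. ∎

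## 6. A few auxiliary results

The first lemma is the classical moment duality. We include a proof for the form we need.

**Lemma 6.1.** *Let $\phi(y)$ be the vector of all monomials of degrees $1,\dots,r$ in $y\in\mathbb R^n$.*

*(i) $\mu_*=E\phi(G)$ is an interior point of the convex hull $\mathcal K$ of $\phi(\mathbb R^n)$.*

*(ii) Let $h\ge0$. Suppose that $Eh(Z)\le\rho<\infty$ for all finitely supported $Z$ with $E\phi(Z)=\mu_*$. Then there is a polynomial $p_0\ge h$ of degree at most $r$ with $Ep_0(G)\le\rho$.*

*Proof.* If (i) failed, there would be a vector $b\ne0$ with $b^T(\phi(y)-\mu_*)\ge0$ for all $y$. This nonnegative polynomial has Gaussian expectation zero, so it vanishes identically. This contradicts $b\neq0$.

For $\mu\in\mathcal K$, let $H(\mu)$ be the supremum of $Eh(Z)$ over finitely supported $Z$ with $E\phi(Z)=\mu$. The function $H$ is nonnegative and concave. It is finite at the interior point $\mu_*$, and hence on all of $\mathcal K$. Let $b$ be a supergradient at $\mu_*$. Then
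$$h(y)\le H(\phi(y))\le H(\mu_*)+b^T(\phi(y)-\mu_*)=:p_0(y),$$
and $Ep_0(G)=H(\mu_*)\le\rho$. ∎

**Lemma 6.2.** *Let $p\ge0$ be a $\Gamma_{\mathcal J}$-invariant polynomial in $(y_j)_{j\in\mathcal J}$, of degree at most five, with $Ep(G)\le\rho$. Put $u_j=(\|y_j\|^2-N_j)/\sqrt{N_j}$. Then*
$$p(y)\le8\rho+2u^TBu+\sum_jv_j\|y_j\|_4^4/N_j,$$
*where $B$ is positive semidefinite, $\operatorname{tr}B\le\rho$, $v_j\ge0$ and $\sum_jv_j\le2\rho$.*

*Proof.* By invariance, $p$ is a polynomial of degree at most two in the squared coordinates, symmetric within each block. We can therefore write
$$p(y)=q(u)+\sum_j\gamma_jg_j(y),\qquad g_j(y)=\frac{\|y_j\|_4^4}{N_j}-\frac{\|y_j\|^4}{N_j^2}\ge0,$$
where $q(u)=\alpha+b^Tu+u^TAu$ and $A$ is symmetric. If the coordinates within each block are equal, all $g_j$ vanish. Hence $q(u)\ge0$ whenever $u_j\ge-\sqrt{N_j}$ for all $j$. In particular, $\alpha\ge0$.

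We have $\bar g_j:=Eg_j(G)=2-2/N_j\in[1,2]$. In each block with $\gamma_j<0$, replace $G_j$ by $(\|G_j\|,0,\dots,0)$. This leaves $u$ unchanged and increases the expectation of $g_j$ by $N_j-1\ge\bar g_j$. Nonnegativity of $p$ gives $\sum_j\gamma_j^-\bar g_j\le\rho$. With $v_j=\gamma_j^+$ we obtain
$$Eq(u(G))+\sum_jv_j\bar g_j\le2\rho .$$
Both terms are nonnegative. Thus $\sum_jv_j\le2\rho$ and $Eq(u(G))=\alpha+2\operatorname{tr}A\le2\rho$.

Put $\Lambda=\operatorname{diag}(1/N_j)$ and $B=A+\alpha\Lambda$. The polynomial $q$ is nonnegative on the ellipsoid $u^T\Lambda u\le1$. On its boundary,
$$2u^TBu=q(u)+q(-u)\ge0,$$
so $B$ is positive semidefinite. Since $\operatorname{tr}\Lambda\le1/4$, the inequality $\alpha(1-2\operatorname{tr}\Lambda)+2\operatorname{tr}B\le2\rho$ yields $\alpha\le4\rho$ and $\operatorname{tr}B\le\rho$.

It remains to bound the linear term. Inside the ellipsoid, $q(-u)\ge0$ gives $b^Tu\le\alpha+u^TBu$. If $s^2=u^T\Lambda u>1$ with $s>0$, then $q(-u/s)\ge0$ gives $b^Tu\le u^TBu/s\le u^TBu$. Thus $q(u)\le2\alpha+2u^TBu$ for all $u$, and the assertion follows. ∎

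**Lemma 6.3.** *There are absolute constants $K_1,N_*$ with the following property. Let $N\ge N_*$, and let $p\ge0$ be a polynomial on $\mathbb R^N$ of degree at most seven, invariant under sign changes and permutations. Then, with $u=(\|y\|^2-N)/\sqrt N$,*
$$p(y)\le K_1\,Ep(G)\Big\{1+|u|^3+(1+|u|)\frac{\|y\|_4^4}N+\frac{\|y\|_6^6}N\Big\}.$$

*Proof.* Put $a=\|y\|_4^4/N-3$ and $b=\|y\|_6^6/N-15$. Since $p$ is a symmetric polynomial of degree at most three in the squares, it has the form
$$P(u,a,b)=q(u)+(\alpha+\beta u)a+\gamma b,\qquad\deg q\le3 .$$
It suffices to show that, for large $N$, the seven coefficients of $P$ are bounded by an absolute multiple of $Ep(G)$.

Suppose that this fails. Along a sequence $N\to\infty$ we then find nonnegative polynomials $p_N$ with $Ep_N(G)\to0$, whose coefficient vectors have norm one and converge. Let $P\ne0$ be the limit, with coefficients named as above.

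For $y=G$ we have $Eu=Ea=Eb=0$, $Eu^2=2$, $Eu^3=8/\sqrt N$ and $E[ua]=12/\sqrt N$. Hence $Eq(\sqrt2\,\xi)=0$ for a standard normal $\xi$.

By Lemma 6.1(i) in dimension one, every $(a,b)$ in a neighbourhood $O$ of the origin equals $(E\zeta^4-3,E\zeta^6-15)$ for some finitely supported $\zeta$ with $E\zeta^2=1$. Take vectors in $\mathbb R^N$ with entries in the support of $\zeta$, whose empirical distributions converge to the law of $\zeta$. Rescaling them by factors tending to one, we can prescribe any fixed value of $u$. Evaluating $p_N$ at these vectors shows that $P\ge0$ on $\mathbb R\times O$.

In particular $q\ge0$, and so $q=0$. Then $P$ is linear in $(a,b)$ and nonnegative near the origin. This forces $P=0$, a contradiction. ∎

**Proof of Lemma 4.1.** The vector $\varepsilon/\sigma$ is an orthogonal transform of $z$. Under a law in (Q1)(a), the errors therefore have covariance matrix $\sigma^2I$ and vanishing cumulants of orders $3,\dots,r$.

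Under a law in (Q1)(b), they are Gaussian with covariance matrix $\sigma^2(I-\sum_je_jP_j)$, where $P_j$ is the projection onto scale $j$. The matrix $P_j$ is the difference of the averaging operators over the cells of scales $j+1$ and $j$. Its absolute row sums are thus at most 2. The absolute row sums of the covariance matrix are at most $2\sigma^2=C_1$. This proves (Q1).

Under (A2)$_r$, the covariance matrix has spectral norm at most $C_1$. This gives the bound on second moments in (Q2).

Fix a scale $j$. Let $\nu\ge2$ be the smallest number of design points in the support of one of its wavelets. The supports are disjoint and contain at most $2\nu$ points each. Since $|n'-n''|\le1$,
$$|\psi_{j,k}|/\sqrt n\le(2/n_{j,k})^{1/2}\le(2/\nu)^{1/2}\le1.\tag{6.1}$$
By multilinearity, for $2\le d\le r$,
$$\sum_{k_2,\dots,k_d}|\operatorname{cum}(z_{j,k},z_{j,k_2},\dots,z_{j,k_d})|\le\sigma^{-d}(2/\nu)^{d/2}\,2\nu\,(C_1\vee C_2)\le4\sigma^{-d}(C_1\vee C_2).\tag{6.2}$$
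The moment–cumulant formula now gives the bounds on $Ez_{j,k}^d$.

Let $d\in\{2,4\}$ and $2d\le r$. By the same formula, $\operatorname{cov}(z_{j,k}^d,z_{j,l}^d)$ is a sum of products of cumulants. In each product, at least one cumulant involves both $z_{j,k}$ and $z_{j,l}$. We sum this factor over $l$ and bound the others, using (6.2) for both. This gives $\operatorname{var}(\|z_j\|_d^d)\le\kappa N_j$.

For $r=4$ only cumulants of orders two and four occur, since the errors are centered. ∎

**Proof of Lemma 4.2.** Let $V_{j,k}$ be the variation of $m$ over the design points in $I_{j,k}$. The means of $m$ on the two halves differ by at most $V_{j,k}$, and $n_{j,k}\le2n2^{-j}$. Hence
$$|\theta_{j,k}|\le\sigma^{-1}(n2^{-j})^{1/2}V_{j,k}.$$
Summation over $k$ gives (i).

For (ii) put $b_{j,k}=\sigma^{-1}(nw)^{1/2}2^{-j}V_{j,k}$. When $V_{j,k}>0$,
$$\theta_{j,k}^2\wedge(2^j/w)\le\sigma^{-1}(n/w)^{1/2}\,V_{j,k}\min\{b_{j,k},1/b_{j,k}\}.$$
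Write the factor $V_{j,k}$ as a sum of increments $|m(x_t)-m(x_{t-1})|$. The intervals containing a given pair $x_{t-1},x_t$ are nested, and $b_{j,k}$ is at least halved from one scale to the next along them. The sum of $\min\{b_{j,k},1/b_{j,k}\}$ over these intervals is therefore at most 4. This proves (ii).

Finally, (6.1) and $n_{j,k}\ge n2^{-j-1}$ give $\mathrm{TV}(\psi_{j,k})\le4\|\psi_{j,k}\|_\infty\le8\cdot2^{j/2}$. The triangle inequality yields (iii). ∎
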